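# Common Languages from Bounded Samples: the Plane and the Line

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The aim of this paper is to decide whether learners who hear a bounded amount of data can keep a language in common, however numerous they are, and to say which language that is.

We work in the model of [Cucker, Smale, and Zhou 2004]. A language is a function from meanings to signals, taken from a compact convex class $\mathcal F$. Each of $k$ agents repeatedly hears $m$ noisy examples, from teachers chosen according to a stochastic matrix $\Lambda$, and adopts the least squares fit. Cucker, Smale, and Zhou prove that the society comes close to agreement. The sample size they need grows with the length of the time interval and with the inverse spectral gap of $\Lambda$. On a planar grid it is at least of order $k^2$, even when the tolerance is measured per agent. Their Remark 5 argues that agreement eventually breaks down when $m$ is bounded. Their §7.2 identifies the common language for $m=\infty$, where it is an average of the initial ones.

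There is a good reason to expect that $m$ must grow with $k$. Under linear averaging with independent errors, the mean square disagreement is of order $k$ on a ring and $\ln k$ on a planar grid. It stays bounded only from dimension three on [Hammersley 1967; Bamieh, Jovanović, Mitra, and Patterson 2012]. We show that, because of the boundary of $\mathcal F$, two dimensions are enough. The same boundary selects the language.

**Main Result.** *Let $\mathcal F$ be compact, convex and finite dimensional, and suppose that its largest inscribed ball has a unique center $f_*$. Let the signals carry additive, isotropic, sub-Gaussian noise of fixed positive variance, and let $\tau>0$.*

**(i)** *On a planar grid with periodic boundary, the long-run average disagreement is at most $\tau$ for all $m\ge m_0$, where $m_0$ does not depend on the number of agents.*

**(ii)** *If, in addition, the population and the time are large enough in terms of $m$, the expected distance from each agent's language to $f_*$ is at most $\tau$, whatever the initial state.*

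**(iii)** *On a ring there is $\tau_0>0$ such that, for every large $m$, the long-run average disagreement is at least $\tau_0$ once the ring is long enough.*

The precise statements, in Section 5, cover irregular and directed societies described only by bounds on the powers of $\Lambda$. Part (ii) does not even need the society to be connected. Parts (i) and (ii) also hold in higher dimensions when the noise is large enough, and for (ii) this restriction cannot be dropped. For translation invariant planar societies, §8.1 gives the path by which the language reaches $f_*$ and the time this takes. Unlike the theorem of Cucker, Smale, and Zhou, our results do not cover infinite dimensional classes or general noise.

We mention the closest earlier work. A chain of Bayesian learners who sample from the posterior converges to the prior [Griffiths and Kalish 2007]; for populations see [Smith 2009]. Our learners have no prior. Growing samples can preserve a language forever [Chazelle and Wang 2019]. Networks of unconstrained least squares learners with no stable source of data accumulate unbounded error [Wu, Zhou, and Su 2026].

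The mechanism we use is known in statistical mechanics as entropic repulsion. In dimension two or more, a scalar Gaussian field in equilibrium between two distant walls stays in a small part of the gap [Bricmont, El Mellouki, and Fröhlich 1986; Velenik 2006]. This suggested our result. Scalar averaging dynamics above one wall are studied in [Ferrari, Fontes, Niederhauser, and Vachkovskaia 2004] by monotone comparison with the unconstrained process. We also compare with an unconstrained process, but we have neither an order nor a Gibbs measure to rely on. Their place is taken by the geometric argument of §6.4 and the reset construction of §6.5.

## 2 Languages and their depth

Let $X$ be a compact space of *meanings* with a Borel probability measure $\rho_X$. A *language* is a continuous function $f:X\to\mathbb R^l$, and
$$d(f,g)=\Big(\int_X|f(x)-g(x)|^2\,d\rho_X\Big)^{1/2}.$$
We fix a compact, convex, finite dimensional class $\mathcal F$ of languages, with more than one element, on which $d$ is a metric.

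The affine hull of $\mathcal F$ is isometric to a Euclidean space $H$. We write its elements as $f_\circ(x)+\phi(x)\theta$ with $\theta\in H$, where $f_\circ\in\mathcal F$ and the linear maps $\phi(x):H\to\mathbb R^l$ are uniformly bounded and satisfy $\int\phi^{\rm T}\phi\,d\rho_X=I$. Then $\mathcal F$ becomes a convex body $K\subset H$. Let $M$ be its diameter and $r$ its inradius.

**Definition 1** The *depth* of $y\in K$ is its distance to the boundary of $K$. For $0\le h\le r$, let $K_h$ be the convex set of points of depth at least $h$. The *core* $\mathcal F_*$ is the set of languages corresponding to $K_r$.

By compactness, $K_h\to K_r$ in the Hausdorff distance as $h\uparrow r$. Moving along a segment towards $K_r$ shows that
$$d(y,K_h)\le M\,\frac{h-h'}{r-h'}\qquad\text{for } y\in K_{h'},\quad 0\le h'\le h<r. \tag{1}$$

**Example 1** If $K$ is strictly convex, the core is a single language. This includes the balls in spaces of polynomials considered in [Cucker, Smale, and Zhou 2004, §7.1].

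**Example 2** Let $X=\{1,\dots,b\}$ be equally frequent shades of grey, to be named in order by points of a phonetic scale. Thus $\mathcal F=\{f\mid 0\le f(1)\le\dots\le f(b)\le1\}$.

**Example 3** Let $X$ be finite with the uniform measure. Let $\mathcal F$ consist of all maps from $X$ to the probability vectors on $l\ge2$ words.

## 3 Societies and their dimension

A *society* is a $k\times k$ stochastic matrix $\Lambda=(\lambda_{ij})$. Here $\lambda_{ij}$ is the probability that an example heard by agent $i$ comes from agent $j$. Write $\Lambda^s_{ij}$ for the entries of $\Lambda^s$, and put
$$G(n)=\min_i\sum_{s=0}^{n-1}\sum_j(\Lambda^s_{ij})^2,\qquad U(n)=\sum_{s=0}^{n-1}\max_{i,j}\Lambda^s_{ij}.$$
These bound, from below and above, the variance that an agent inherits from $n$ generations of independent unit errors. Note that $1\le G(n)\le U(n)\le n$ and $G(n+1)\le G(n)+1$.

**Definition 2** Let $A\ge1$. A society is

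**(1)** *$A$-planar* if $G(n)\ge A^{-1}\ln n$ and $U(n)\le A(\ln n+n/k)$ for all $n\ge2$;

**(2)** *$A$-transient* if $U(n)\le A(1+n/k)$ for all $n$;

**(3)** *$A$-mixing* if $\Lambda$ is doubly stochastic and, for all $s$, every row of $\Lambda^s$ is within $Ae^{-s/(Ak)}$ of the uniform distribution in total variation.

**Example 4** Let $\mu$ be a finitely supported probability on $\mathbb Z^2$, not carried by a coset of a proper subgroup. On the torus $(\mathbb Z/N\mathbb Z)^2$, let $\Lambda$ be the transition matrix of the walk with steps of law $\mu$. By the standard Fourier estimates, this society is $A$-planar and $A$-mixing, with $A$ independent of $k=N^2$.

Translation invariance is not needed. Take any symmetric $\Lambda$ supported on the loops and nearest neighbor edges of the torus, with all these entries above a fixed positive number. The Gaussian bounds of [Delmotte 1999], applied to its periodic lift, give the same conclusion.

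The corresponding tori of dimension at least three are $A$-transient and $A$-mixing. So is the society $\lambda_{ij}=1/k$.

**Example 5** Two $A$-planar islands of equal population, with no contact between them, form a $4A$-planar society.

**Example 6** The *ring* is the society on $\mathbb Z/k\mathbb Z$ with $\lambda_{ii}=1/2$ and $\lambda_{i,i\pm1}=1/4$. Here $G(n)\ge c\sqrt n$ for an absolute constant $c>0$.

## 4 The learning dynamic

Fix a centered sub-Gaussian random vector $e\in\mathbb R^l$ with identity covariance, and let $\sigma>0$. At time $t\ge1$, agent $i$ receives $m$ examples
$$(x_a,y_a),\qquad y_a=f^{(t-1)}_{j_a}(x_a)+\sigma e_a,\qquad a=1,\dots,m.$$
The meaning $x_a$ has law $\rho_X$, the teacher $j_a$ has law $(\lambda_{ij})_j$, and $e_a$ is a copy of $e$. All these choices are independent, across examples, agents and times. The agent adopts
$$f_i^{(t)}\in\arg\min_{f\in\mathcal F}\sum_{a=1}^m|f(x_a)-y_a|^2.$$
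Ties may be broken by any measurable rule that does not look into the future. For bounded $e$ this is the dynamic of [Cucker, Smale, and Zhou 2004, §4], with noise as in their Remark 3.

The *disagreement* of a state $f=(f_1,\dots,f_k)$ is its squared distance to the diagonal, per agent:
$$\operatorname{dis}(f)=\min_{g\in\mathcal F}\frac1k\sum_{i=1}^k d(f_i,g)^2.$$

All constants below may depend on $X$, $\rho_X$, $\mathcal F$ and the law of $e$. They never depend on the initial state or on the rule for ties. By conditioning on the past, we may therefore apply any estimate to the dynamic restarted at a later time.

## 5 Statement of the Main Result

Given $\Lambda$, $\sigma$ and $m$, let $n$ be the least integer such that
$$\sigma^2G(n)\ln n\ge9r^2m. \tag{2}$$
As $m/\sigma^2\to\infty$ we have $n\to\infty$, uniformly in $\Lambda$. When $n\ge3$, minimality gives
$$\sigma^2G(n)\ln n\le36r^2m. \tag{3}$$

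**Theorem 1** *For all $A\ge1$ and $\sigma_0,\tau>0$ there is $C_1$ with the following property. Let $\Lambda$ be any society, let $\sigma\ge\sigma_0$, and suppose that*
$$m\ge C_1\sigma^2,\qquad \sigma^2G(n)\ge C_1,\qquad U(n^2)\le A\,G(n). \tag{4}$$
*Then, for every initial state, every agent $i$ and every $t\ge n^2$,*
$$\mathbb E\,d(f_i^{(t)},\mathcal F_*)\le\tau .$$

**Corollary 1** *We have $\mathbb E\,d(f_i^{(t)},\mathcal F_*)\le\tau$ for every agent in each of the following cases.*

**(i)** *The society is $A$-planar, $m\ge m_0(A,\sigma,\tau)$, and $k,t\ge\exp(12r\sqrt{Am}/\sigma)$.*

**(ii)** *The society is $A$-transient, both $\sigma$ and $m/\sigma^2$ are at least $C_2(A,\tau)$, and $k,t\ge\exp(72r^2m/\sigma^2)$.*

PROOF. In both cases (3) gives $k,t\ge n^2$. In case (i), $U(n^2)\le A(2\ln n+1)\le3A^2G(n)$, and $G(n)\to\infty$ with $m$. In case (ii), $U(n^2)\le2A\le 2AG(n)$ and $\sigma^2G(n)\ge\sigma^2$. □

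These populations and times are very large. The next theorem puts no condition on the population.

**Theorem 2** *Suppose that the core is a single language, and let $\Lambda$ be an $A$-mixing society of any size. Assume either that $\Lambda$ is $A$-planar and $m\ge m_1(A,\sigma,\tau)$, or that $\Lambda$ is $A$-transient and both $\sigma$ and $m/\sigma^2$ are at least $C_3(A,\tau)$. Then*
$$\limsup_{t\to\infty}\frac1t\sum_{s<t}\mathbb E\operatorname{dis}(f^{(s)})\le\tau .$$

**Theorem 3** *For every $\sigma>0$ there are $\tau_0>0$ and $m_2$ such that, on the ring with $m\ge m_2$ and $k\ge10m^2/\sigma^4$,*
$$\liminf_{t\to\infty}\frac1t\sum_{s<t}\mathbb E\operatorname{dis}(f^{(s)})\ge\tau_0 .$$

**Remark 1** Theorem 2 does not forbid the breakdowns anticipated by Cucker, Smale, and Zhou. It shows that they occupy a small expected fraction of the time, uniformly in the population.

## 6 Proof of Theorem 1

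We split each language into an accumulated error $W$ and a remainder $D$, and follow both along a random chain of teachers. The remainder is nearly constant over long stretches. The error is small at any given point, but over a long stretch its convex hull is nearly a ball. Since $D+W\in K$, the remainder must be deep. The accumulation has to be stopped just before the radius of this ball reaches $r$, and in an irregular society this happens at different times in different places.

We use the standard inequalities of Hoeffding, Dudley and Sudakov–Fernique, and Gaussian concentration; see [Boucheron, Lugosi, and Massart 2013; Vershynin 2018]. Put $\varepsilon=\sigma/\sqrt m$. The letters $c,C$ denote positive constants, which may also depend on $\sigma_0$.

### 6.1 Least squares

A *point* is a pair $z=(i,t)$. Let $\theta(z)\in K$ be the parameter of $f_i^{(t)}$. For $t\ge1$ put $\bar\theta(z)=\sum_j\lambda_{ij}\theta(j,t-1)$, and use the sample at $z$ to form
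$$\Sigma=\frac1m\sum_a\phi(x_a)^{\rm T}\phi(x_a),\qquad b'=\frac\sigma m\sum_a\phi(x_a)^{\rm T}e_a,$$
$$b''=\frac1m\sum_a\phi(x_a)^{\rm T}\phi(x_a)\big(\theta(j_a,t-1)-\bar\theta(z)\big).$$
Given $\kappa\in(0,1/2]$, call $z$ *regular* if $\|\Sigma-I\|\le\kappa$. By Hoeffding's inequality,
$$\mathbb P(z\text{ is not regular})\le Ce^{-c\kappa^2m}. \tag{5}$$
Let $\xi(z)=\Sigma^{-1}(b'+b'')$ at regular points and $\xi(z)=b'$ elsewhere. Define the *push* $p(z)$ by
$$\theta(z)=\bar\theta(z)+\xi(z)+p(z).$$

**Lemma 1** **(i)** *Given the history before time $t$, the vectors $\xi(i,t)$, $i\le k$, are independent and centered, and $\mathbb Ee^{\langle w,\xi\rangle}\le e^{C\varepsilon^2|w|^2}$ for all $w\in H$. The same bound holds for $b'+b''$. If points are regular with probability at least $3/4$, then $\mathbb E|\xi|^2\ge\varepsilon^2/2$.*

**(ii)** *At a regular point, $|\theta-\bar\theta|\le2|b'+b''|$, and $\langle p,y-\theta\rangle\ge-\kappa M|p|$ for all $y\in K$.*

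PROOF. Condition also on the meanings. Then $b'$ and $b''$ are independent sums of independent centered sub-Gaussian vectors, and $b'$ has covariance $\varepsilon^2\Sigma$. At regular points $\frac23I\le\Sigma^{-1}\le2I$. This gives (i).

The optimality condition for least squares is
$$\langle\Sigma(\theta-\bar\theta)-b'-b'',\,y-\theta\rangle\ge0\qquad\text{for all }y\in K.$$
Taking $y=\bar\theta$ gives the first claim of (ii). The condition also reads $\langle\Sigma p,y-\theta\rangle\ge0$, which gives the second. □

### 6.2 Lineages

Fix a horizon $T$ and consider only points with $0\le t\le T$. The *lineage* from $z=(i,t)$, $t\ge1$, is the Markov chain $\omega_0=z,\omega_1,\dots,\omega_t$ that steps from $(j,s)$ to $(j',s-1)$ with probability $\lambda_{jj'}$. It is independent of the dynamic. We write $\mathbf P_z,\mathbf E_z$ for averages over the lineage alone, and $\mathbb P,\mathbb E$ for averages over everything.

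A *reset set* is a nonrandom set $S$ of points containing all points of time $0$. Let $\nu=\min\{s\ge1\mid\omega_s\in S\}$ and $q_s(j)=\mathbf P_z(\omega_s=(j,t-s),\ s<\nu)$. Define
$$W(z)=\mathbf E_z\sum_{s<\nu}\xi(\omega_s)=\sum_{s,j}q_s(j)\,\xi(j,t-s). \tag{6}$$
Since $q_s(j)\le\Lambda^s_{ij}$, we have $\sum_{s,j} q_s(j)^2\le U(T)$. For $s\le\nu$ put
$$D_s=\theta(\omega_s)-W(\omega_s)\mathbf 1_{s<\nu}.$$
The Markov property gives
$$\mathbf E_z[D_{s+1}\mid\omega_0,\dots,\omega_s]=D_s-p(\omega_s)\qquad\text{on }\{s<\nu\}. \tag{7}$$

Fix $0<h<r$ and $y_*\in K_r$. Let $\beta$ be the first $s<\nu$ at which $\omega_s$ is not regular or $|W(\omega_s)|>h-\kappa M$. If there is no such $s$, let $\beta=\nu$. Given stopping times $0=s_0\le\dots\le s_L$ of the lineage, put
$$\operatorname{osc}_a=\max_{s_{a-1}\le s\le s_a}|D_{s\wedge\beta}-D_{s_{a-1}\wedge\beta}|.$$
The next lemma adapts the monotonicity of distances used for projected consensus in [Nedić, Ozdaglar, and Parrilo 2010].

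**Lemma 2** *The following hold for every realization of the dynamic, and remain true if $\beta$ is replaced by a smaller stopping time.*

**(i)** *Under $\mathbf P_z$, the processes $d(D_{s\wedge\beta},K_h)$ and $|D_{s\wedge\beta}-y|^2$, for $y\in K_h$, are submartingales.*

**(ii)** *With $\mathcal E=\mathbf E_z|D_\beta-y_*|^2-|D_0-y_*|^2$,*
$$\mathbf E_z\sum_{a=1}^L\operatorname{osc}_a\le\frac{\mathcal E}{2(r-h)}+2\sqrt{L\mathcal E}.$$

PROOF. Let $s<\beta$, $p=p(\omega_s)$, $h\le h'\le r$ and $y\in K_{h'}$. If $p\ne0$, the point
$$y+W(\omega_s)-(h'-h+\kappa M)\,p/|p|$$
is within $h'$ of $y$, so it lies in $K$. Applying Lemma 1(ii) to it gives $\langle p,y-D_s\rangle\ge(h'-h)|p|$. Hence
$$|D_s-p-y|^2\ge|D_s-y|^2+2(h'-h)|p|.$$
With $h'=h$ this also gives $d(D_s-p,K_h)\ge d(D_s,K_h)$. Part (i) now follows from (7) and Jensen's inequality.

By (7), $Y_s=D_{s\wedge\beta}-D_0+\sum_{s'<s\wedge\beta}p(\omega_{s'})$ is a martingale. Taking $h'=r$ and summing over $s$,
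$$\mathcal E\ge2(r-h)\,\mathbf E_z\sum_{s<\beta}|p(\omega_s)|+\mathbf E_z|Y_\beta|^2.$$
So the pushes contribute at most $\mathcal E/(2(r-h))$ to the expected sum of the oscillations. By Doob's inequality and Cauchy–Schwarz, the martingale contributes at most
$$2\sum_a\big(\mathbf E_z|Y_{s_a}-Y_{s_{a-1}}|^2\big)^{1/2}\le2\sqrt{L\mathcal E}.\qquad\square$$

### 6.3 Gaussian approximation

Put $v=\varepsilon^2U(T)$. A sequence of parameters $(\Lambda,\sigma,m,T)$ with $\sigma\ge\sigma_0$ is *admissible* if
$$T\to\infty,\qquad\ln T=o(m),\qquad v\ln T=O(1). \tag{8}$$
In the rest of this section we work along such a sequence, so that $v\to0$ and $\varepsilon\to0$. We let $\kappa\to0$ sufficiently slowly; in particular, the bound (5) is then at most $T^{-9}$. All $o(1)$ terms are uniform in $S$, $z$, the initial state and the rule for ties.

**Lemma 3** *On an enlarged probability space there are independent standard Gaussian vectors $Z(z)\in H$, independent of the lineage, with the following property. If $\Psi$ is defined by (6) with $\varepsilon Z$ in place of $\xi$, then*
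$$\mathbb E\max_{s<\nu}|W(\omega_s)-\Psi(\omega_s)|^2=o(1).$$

PROOF. It suffices to show that, for every fixed $\eta>0$ and unit vector $u$,
$$\mathbb P\big(\langle u,W(z)-\Psi(z)\rangle>3\eta\big)=O(T^{-8})\quad\text{uniformly in }z.$$
Indeed, $W(z)-\Psi(z)$ has $L^4$ norm at most $CT$. So the expectation in the lemma is then at most $C\eta^2+O(T\cdot T^2\cdot T^{-4})$.

Write
$$\xi-\varepsilon Z=(b'-\varepsilon Z)+\mathbf 1_{\rm reg}(\Sigma^{-1}-I)b'+\mathbf 1_{\rm reg}\Sigma^{-1}b''.$$
We show that each term, summed with the weights $q_s(j)$, exceeds $\eta$ in the direction $u$ with probability $O(T^{-8})$.

*First term.* The vectors $\phi(x_a)^{\rm T}e_a$ are i.i.d., centered and sub-Gaussian, with identity covariance. By the central limit theorem, Skorokhod's representation and uniform integrability, there is $\ell=\ell(\kappa)$ with the following property. Any normalized sum of at least $\ell$ of these vectors can be coupled to a standard Gaussian so that the difference $\zeta$ satisfies $\mathbb E|\zeta|^2e^{|\zeta|}\le\kappa$. As $\zeta$ is centered, $\mathbb Ee^{\langle w,\zeta\rangle}\le e^{\kappa|w|^2}$ for $|w|\le1$.

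Split each sample into blocks with sizes in $[\ell,2\ell)$ and couple the blocks independently. This produces $Z$ with
$$\mathbb Ee^{\langle w,b'-\varepsilon Z\rangle}\le e^{\kappa\varepsilon^2|w|^2}\qquad\text{for }|w|\le\frac m{\sigma\sqrt{2\ell}},$$
independently at different points. By (8), $\ln T$ is both $o(m)$ and $O(m/\sigma^2)$, hence it is $o(m/\sigma)$. If $\kappa\to0$ slowly, we may therefore take $w=9\eta^{-1}(\ln T)\,q_s(j)\,u$. Chernoff's bound gives a probability of at most
$$\exp(-9\ln T+81\eta^{-2}\kappa v\ln^2T)=T^{-9+o(1)}.$$

*Second term.* These vectors are independent at different points, centered, and sub-Gaussian with variance parameter $C\kappa^2\varepsilon^2$. The probability is at most $\exp(-c\eta^2/(\kappa^2v))=O(T^{-8})$.

*Third term.* For $z'=(i',t')$ let
$$V(z')=\sum_j\lambda_{i'j}|\theta(j,t'-1)-\bar\theta(z')|^2.$$
Put $V_s=\mathbf E_zV(\omega_s)$ and $u_s=\max_{i,j}\Lambda^s_{ij}$. In each generation, reveal first the meanings, then the teachers one at a time, and then everything else. The weighted sum becomes a martingale with increments at most $C/m$ and total conditional variance at most $(C/m)\sum_su_sV_s$.

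To bound this variance, fix $y\in K$ and note that
$$|\theta(z')-y|^2\le\sum_j\lambda_{i'j}|\theta(j,t'-1)-y|^2-V(z')+2M|\theta(z')-\bar\theta(z')|.$$
Averaging along the lineage and telescoping, we get for all $s'\le t$
$$\sum_{s<s'}V_s\le M^2+2M\sum_{s<s'}\mathbf E_z|\theta(\omega_s)-\bar\theta(\omega_s)|.$$
Let $\delta=C\varepsilon\sqrt{\ln T}$ with $C$ large. By Lemma 1 and (5), $\mathbb P(|\theta-\bar\theta|>\delta)=O(T^{-9})$ at every point. By Markov's inequality, outside an event of probability $O(T^{-8})$,
$$\sum_{s<t}\mathbf P_z\big(|\theta(\omega_s)-\bar\theta(\omega_s)|>\delta\big)\le1.$$
In that case $\sum_{s<s'}V_s\le3M^2+2M\delta s'$ for all $s'$. The sequence $u_s$ is non-increasing with $u_0=1$, so summation by parts gives $\sum_su_sV_s\le3M^2+2M\delta U(T)$.

The conditional variance is then at most $C/m+C\delta v/\sigma^2$. This is $o(1/\ln T)$, because $\delta/\sigma^2=C\sigma^{-1}\sqrt{\ln T/m}\to0$. The inequality of [Freedman 1975] says that a martingale with increments at most $b$ exceeds $\eta$, with total conditional variance at most $b_1$, with probability at most $\exp(-\eta^2/(2b_1+2b\eta))$. Here both $b$ and $b_1$ are $o(1/\ln T)$, which finishes the proof. □

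We record two bounds. First, $\mathbb E|W(z)|^2\le Cv=o(1)$. Second, $\max_{s<\nu}|\Psi(\omega_s)|$ has $L^4$ norm $O(\sqrt{v\ln T})=O(1)$. So Lemma 3 gives, for every event $B$,
$$\mathbb E\Big[\max_{s\le\nu}|D_s|^2;\,B\Big]\le O(1)\sqrt{\mathbb P(B)}+o(1). \tag{9}$$

### 6.4 The radius of a lineage

For a nonempty set $Q$ of points of positive time, define its *radius*
$$R(Q)=\mathbb E\max_{z\in Q}\langle u,\Psi(z)\rangle .$$
This number does not depend on the unit vector $u$. It increases with $Q$ and vanishes on singletons.

**Lemma 4** **(i)** $R(Q_1\cup\dots\cup Q_L)\le\max_aR(Q_a)+\sqrt{2v\ln L}$.

**(ii)** *Fix $\eta>0$. Uniformly over sets $Q$ of at most $T$ points, with probability $1-o(1)$,*
$$\Big|\max_{z\in Q}\langle u,\Psi(z)\rangle-R(Q)\Big|\le\eta\qquad\text{for all unit vectors }u.$$

PROOF. By Gaussian concentration, $\max_Q\langle u,\Psi\rangle-R(Q)$ is sub-Gaussian with variance parameter $v$. This gives (i), and it gives (ii) on any fixed finite net of directions. The maximum is Lipschitz in $u$ with constant $\max_Q|\Psi|$, whose mean is $O(1)$. Refining the net gives (ii). □

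Put $R_\omega=R(\{\omega_0,\dots,\omega_{\nu-1}\})$. This is a function of the lineage alone.

Given a level $\varrho>0$, we cut the lineage into *pieces*. Let $s_0=0$. Let $s_a$ be the least $s\in(s_{a-1},\nu]$ for which $\{\omega_{s_{a-1}},\dots,\omega_{s-1}\}$ has radius at least $\varrho$, and call this piece *complete*. If there is no such $s$, let $s_a=\nu$. The $s_a$ are stopping times.

A complete piece consists of a set of radius less than $\varrho$ and one more point. Two applications of Lemma 4(i) therefore show that, for fixed $L$,
$$\text{if fewer than $L$ pieces are complete, then }R_\omega\le\varrho+o(1). \tag{10}$$

**Proposition 1** *Fix $0<6\eta<h<r$, and suppose that $\mathbf P_z(R_\omega>h-\eta)=o(1)$ uniformly over the points $z$ considered. Then, uniformly over these points,*

**(i)** $\mathbb E|\theta(z)-y|^2\le\mathbb E|\theta(\omega_\nu)-y|^2+o(1)$ *for all $y\in K_h$;*

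**(ii)** $\displaystyle\mathbb E\,d(\theta(z),K_h)\le\mathbb E\big[d(\theta(\omega_\nu),K_h);\,R_\omega<h-2\eta\big]+\frac{6M\eta}{r-h}+o(1)$.

PROOF. By (5) and Lemmas 3 and 4(ii), $\mathbb P(\beta<\nu)=o(1)$. Also $D_0-\theta(z)\to0$ in mean square. Part (i) follows from Lemma 2(i) and (9).

For (ii), cut the lineage at level $h-3\eta$ and fix $L$. By Lemma 2(ii) and (9), $\mathbb E\min_{a\le L}\operatorname{osc}_a=O(L^{-1/2})$. Hence, outside an event $B$ of probability $O(L^{-1/2})+o(1)$, all of the following hold:

- $\beta=\nu$;
- $|W(\omega_s)-\Psi(\omega_s)|\le\eta$ for all $s<\nu$;
- each nonempty piece among the first $L$ satisfies the estimate of Lemma 4(ii);
- $\operatorname{osc}_a\le\eta$ for some $a\le L$.

Suppose in addition that $R_\omega\ge h-2\eta$. By (10) the first $L$ pieces are complete. Take one with $\operatorname{osc}_a\le\eta$ and put $y=D_{s_{a-1}}$. For each point $\omega_s$ of this piece, $y+\Psi(\omega_s)$ is within $2\eta$ of $\theta(\omega_s)\in K$. Maximizing over the piece, we get for every unit vector $u$
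$$\langle u,y\rangle+h-4\eta\le\max_{y'\in K}\langle u,y'\rangle+2\eta .$$
This says that $y\in K_{h-6\eta}$.

Let $\beta'$ be the minimum of $\beta$ and the first $s$ with $D_s\in K_{h-6\eta}$. By (1) and what we have just shown, outside $B$,
$$d(D_{\beta'},K_h)\le\frac{6M\eta}{r-h}+d(\theta(\omega_\nu),K_h)\,\mathbf 1_{R_\omega<h-2\eta}.$$
Apply optional stopping at $\beta'$ in Lemma 2(i), and bound the contribution of $B$ by (9). Since $L$ is arbitrary, (ii) follows. □

### 6.5 Choosing the resets

Fix $0<6\eta<h<r$. We define a reset set by the rule
$$(i,t)\in S\iff\mathbf P_{(i,t)}(R_\omega\ge h-2\eta)>\tfrac12\qquad(t\ge1). \tag{11}$$
The right-hand side involves $S$ only at times before $t$, so this is a definition by induction. The resulting set depends only on $\Lambda$, $\varepsilon$, $h$ and $\eta$. Let $N_\omega$ be the number of $s\in\{1,\dots,t-1\}$ with $\omega_s\in S$.

**Proposition 2** *For this reset set, $\mathbf P_z(R_\omega>h-\eta)=o(1)$ uniformly in $z$. Moreover, for every fixed $J$,*
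$$\mathbb E\,d(\theta(z),K_h)\le\frac{18M\eta}{r-h}+M2^{-J}+M\,\mathbf P_z(N_\omega\le J)+o(1).$$

PROOF. Cut the lineage at level $h-2\eta$. Every nonempty piece after the first starts outside $S$. By (11) and the strong Markov property, it is complete with conditional probability at most $1/2$. So $L$ pieces are complete with probability at most $2^{1-L}$. The first claim follows from (10), since $L$ is arbitrary.

Put $w(z)=\mathbb E\,d(\theta(z),K_h)$. The lineage is independent of the dynamic, so Proposition 1(ii) reads
$$w(z)\le\mathbf E_z\big[w(\omega_\nu);\,R_\omega<h-2\eta\big]+\frac{6M\eta}{r-h}+o(1).$$
When $z\in S$, the event on the right has probability less than $1/2$. Iterate this inequality along the first $J+1$ visits to $S$, using $w\le M$ at the end or upon reaching time $0$. The additive errors have total weight at most $1+1+\frac12+\frac14+\dots=3$. This gives the second claim. □

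### 6.6 Proof of Theorem 1

Suppose that no $C_1$ works. Restarting the dynamic, we obtain counterexamples at time $T=n^2$ with $\varepsilon\to0$ and $\sigma^2G(n)\to\infty$. By (3) and (4), this sequence is admissible.

Fix $h$ and $\eta$, define $S$ by (11), and put $L=\lfloor\sqrt n\rfloor$. We claim that, far enough along the sequence,
$$\mathbf P_z(\nu\le Ln)\ge\tfrac14\qquad\text{for every }z\notin S\text{ of time at least }Ln. \tag{12}$$

Suppose that $z$ violates (12). Let $\pi(z')=\mathbf P_{z'}(\nu\le n)$, and call $z'$ *sheltered* if $\pi(z')\le1/(2\sqrt A)$. By the Markov property,
$$\mathbf E_z\sum_{a=0}^{L-1}\mathbf 1_{an<\nu}\,\pi(\omega_{an})=\mathbf P_z(\nu\le Ln)\le1.$$
So the expected number of unsheltered points $\omega_{an}$ with $a<L$ and $an<\nu$ is at most $2\sqrt A$. Hence, with probability greater than $1/2$, we have $\nu>Ln$ and at least $L/2$ of these points are sheltered.

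Consider a sheltered point $z'=(i',t')$ and its weights $q_s(j)$ for $s<n$. The difference $\Lambda^s_{i'j}-q_s(j)$ counts the lineages that have already met $S$. Decompose it according to the first meeting. It becomes a mixture, of total mass at most $\pi(z')$, of arrays with Euclidean norm at most $\sqrt{U(n)}\le\sqrt{AG(n)}$. By the triangle inequality,
$$\sum_{s<n}\sum_jq_s(j)^2\ge G(n)/4 .$$

These weights multiply Gaussians of times greater than $t'-n$, and those Gaussians do not enter $\Psi$ at times up to $t'-n$. Thus any two sheltered points $z',z''$ among the $\omega_{an}$ satisfy
$$\mathbb E\langle u,\Psi(z')-\Psi(z'')\rangle^2\ge\varepsilon^2G(n)/4.$$
Compare with independent Gaussians of variance $\varepsilon^2G(n)/8$. By the Sudakov–Fernique inequality and (2),
$$R_\omega\ge(1-o(1))\sqrt{\tfrac18\varepsilon^2G(n)\cdot2\ln(L/2)}\ge(1-o(1))\sqrt{9/8}\;r>h.$$
This holds with probability greater than $1/2$, so $z\in S$ by (11). This contradiction proves (12).

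A lineage from time $T=n^2$ contains about $\sqrt n$ disjoint stretches of $Ln+1$ points. By (12), each of them meets $S$ with conditional probability at least $1/4$. So $\mathbf P_z(N_\omega\le J)\to0$ for every $J$, and Proposition 2 gives
$$\limsup\ \max_i\mathbb E\,d(\theta(i,T),K_h)\le\frac{18M\eta}{r-h}.$$
Let $\eta\to0$ and then $h\uparrow r$. We obtain $\max_i\mathbb E\,d(\theta(i,T),K_r)\to0$, which contradicts the choice of the sequence. □

## 7 Proofs of Theorems 2 and 3

### 7.1 Societies of any size

Suppose that Theorem 2 fails for some $\tau$. We get a sequence of counterexamples with $\varepsilon\to0$, in which $\sigma$ is fixed in the planar case and $\sigma\to\infty$ in the transient case. In both cases $\sigma^2G(n)\to\infty$. After passing to a subsequence, one of three cases holds.

*Case 1: $k\ge n^2$.* Theorem 1 applies, as in the proof of Corollary 1. Since $K_r=\{y_*\}$ and
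$$\operatorname{dis}(f^{(t)})\le\frac Mk\sum_i|\theta(i,t)-y|\qquad\text{for every }y\in K, \tag{13}$$
we have a contradiction.

*Case 2: $k$ is bounded.* Lemma 1 and (5) give $\mathbb E|\theta-\bar\theta|=o(1)$ at every point. So, for fixed $s$, the mean distance from $\theta(i,t)$ to $\sum_j\Lambda^s_{ij}\theta(j,t-s)$ is $o(1)$. The latter point is within $MAe^{-s/(Ak)}$ of the population mean at time $t-s$. Taking $s$ large gives a contradiction.

*Case 3: $k\to\infty$ and $k<n^2$.* Choose $h$, then $\eta$ and $J$, so that
$$M\Big(\max_{y\in K_h}|y-y_*|+\frac{18M\eta}{r-h}+M2^{-J}\Big)\le\frac\tau2 .$$
Let $L$ be a large fixed integer, and put $T_0=Lk$ and $T=L^2T_0$. By Definition 2, $U(T)=O(G(n))$ and $\ln T=O(\ln n)$. So the sequence is admissible, by (3). Define $S$ by (11).

Suppose first that $\mathbf P_z(\nu\le2T_0)\ge1/L$ for every $z$ of time at least $2T_0$. For a lineage from time $T$, the count $N_\omega$ then dominates a binomial variable with $\lfloor L^2/2\rfloor-1$ trials and success probability $1/L$. If $L$ is large, Proposition 2 and (13) give $\mathbb E\operatorname{dis}(f^{(T)})\le\frac34\tau+o(1)$. By restarting, the same holds at all later times, which is a contradiction.

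Otherwise, some $z$ of time $t_1\ge2T_0$ has $\mathbf P_z(\nu\le2T_0)<1/L$. Start a lineage at a uniformly chosen agent at time $t_2=t_1-T_0$. Its law is within $Ae^{-L/A}$ of the law of the lineage from $z$ with its first $T_0$ steps removed. So it satisfies
$$\mathbb P(\nu\le T_0)\le\delta:=1/L+Ae^{-L/A}.$$
By Proposition 2 and the first line of the proof of Proposition 1, $\mathbb P(\beta<\nu)=o(1)$.

Put $\Phi(t)=k^{-1}\sum_i\mathbb E|\theta(i,t)-y_*|^2$. Apply Lemma 2(ii) with a single interval and the stopping time $\beta\wedge T_0$. The lineage stays uniformly distributed, so (9) and $\mathbb E|W|^2=o(1)$ give
$$0\le\mathbb E\mathcal E\le\Phi(t_2-T_0)-\Phi(t_2)+M^2\delta+o(1),$$
$$\mathbb E|\theta(\omega_0)-\theta(\omega_{T_0})|\le C_h\sqrt{\mathbb E\mathcal E}+M\delta+o(1).$$
Here and below the constants $C_h,C_h'$ depend only on $M$, $r$ and $h$.

The agents at $\omega_0$ and $\omega_{T_0}$ are within $\delta$, in total variation, of an independent uniform pair. So (13) yields
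$$\big(\mathbb E\operatorname{dis}(f^{(t_2)})\big)^2\le C_h\big(\Phi(t_2-T_0)-\Phi(t_2)\big)+C_h'\delta+o(1).$$
The set $S$ and the time $t_2$ do not depend on the initial state. By restarting, this inequality holds with $t_2+s$ in place of $t_2$, for every $s\ge0$. Average over $s$. The terms in $\Phi$ telescope, and the long-run average disagreement is at most $\sqrt{C_h'\delta+o(1)}$. For large $L$ this is less than $\tau$, which proves Theorem 2. □

### 7.2 The ring

On the ring the accumulated error oscillates more than the remainder can compensate. The proof uses only §§6.1–6.2.

Let $S$ be the set of points of time $0$, and set $W=0$ there. Take $h=r/2$ and $\kappa=r/(4M)$. For constants $\alpha\in(0,1]$ and $L\in\mathbb N$, to be chosen, put
$$\Delta=\lfloor\alpha/(L\varepsilon^4)\rfloor,\qquad T=L\Delta .$$
Then $k\ge10T$. We let $m\to\infty$.

Up to time $T$, the weights in (6) are those of the walk on $\mathbb Z$ with characteristic function $\psi(\vartheta)=\cos^2(\vartheta/2)$. We have
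$$\int_{-\pi}^\pi\frac{|1-e^{\mathrm ix\vartheta}|^2}{1-\psi^2}\,d\vartheta\le C|x|,\qquad\int_{-\pi}^\pi\frac{(1-\psi^{2s})+(1-\psi^s)^2}{1-\psi^2}\,d\vartheta\le C\sqrt s .$$
By Parseval's identity and Lemma 1(i), $W(i,t)-W(i',t')$ is therefore sub-Gaussian with variance parameter $C\varepsilon^2(|i-i'|+|t-t'|^{1/2})$.

Dudley's inequality gives $\mathbb E\sup|W|^2\le C\varepsilon^2(\ell+\sqrt T)$, the supremum being over times up to $T$ and agents within distance $\ell$ of a given one. The maximal displacement of a lineage has mean at most $C\sqrt T$. Hence, for a lineage from time $T$, we have $\mathbb E\max_s|W(\omega_s)|^2\le C\sqrt\alpha$. Together with (5), this gives
$$\mathbb P(\beta<T)\le C\sqrt\alpha+o(1),\qquad\mathbb E\mathcal E\le C. \tag{14}$$

Take independent lineages $\omega,\omega'$ from uniformly chosen agents at time $T$. For $a=1,\dots,L$ put
$$I_a=W(\omega_{(a-1)\Delta})-W(\omega_{a\Delta})-W(\omega'_{(a-1)\Delta})+W(\omega'_{a\Delta}).$$
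Given the lineages, $I_a$ is a linear combination of the $\xi$'s. Let $\Gamma$ be the sum of the squares of its coefficients.

With probability at least $1/2$, the starting agents are more than $2T$ apart. In that case the latest $\Delta$ generations of coefficients of $W(\omega_{(a-1)\Delta})$ are not cancelled, so $\Gamma\ge G(\Delta)\ge c\sqrt\Delta$. By Lemma 1(i), the second moment of $I_a$ is at least $\varepsilon^2\Gamma/2$ and its fourth moment is at most $C\varepsilon^4\Gamma^2$. The Paley–Zygmund inequality gives
$$\mathbb P\big(|I_a|\ge c(\alpha/L)^{1/4}\big)\ge c_1,$$
with $c,c_1>0$ independent of $\alpha$ and $L$.

Let $B$ be the event that $\beta=T$ for both lineages. By (14) we can fix $\alpha$ so that $\mathbb P(B)\ge1-c_1/2$ for large $m$. Then $\mathbb E[\sum_a|I_a|;B]\ge cL^{3/4}$.

On the other hand, $W=\theta-D$ along each lineage, and
$$\mathbb E|\theta(\omega_s)-\theta(\omega'_s)|^2=2\,\mathbb E\operatorname{dis}(f^{(T-s)}).$$
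Lemma 2(ii) with $s_a=a\Delta$, together with (14), now gives
$$cL^{3/4}\le C\sqrt L+2\sqrt2\sum_{a=0}^L\big(\mathbb E\operatorname{dis}(f^{(a\Delta)})\big)^{1/2}.$$
Fix $L$ so large that the last sum must be at least $1$. Then $\sum_{a=0}^L\mathbb E\operatorname{dis}(f^{(a\Delta)})\ge1/(L+1)$. Restarting at every time and averaging proves Theorem 3 with $\tau_0=(L+1)^{-2}$. □

## 8 Additional considerations

### 8.1 On the way to the core

Consider the translation invariant societies of Example 4. Let $\operatorname{Cov}\mu$ be the covariance matrix of $\mu$, and put $g=1/(4\pi\sqrt{\det\operatorname{Cov}\mu})$. The local limit theorem gives $G(s)=(g+o(1))\ln s$ as $s\to\infty$, uniformly in $k\ge s$.

Let $y_0\in K$. By (1), the sets $K_h$ move in a locally Lipschitz way for $h<r$. By [Moreau 1977], there is a unique locally Lipschitz curve $\gamma$ with $\gamma(0)=y_0$ and $\gamma(h)\in K_h$ such that $-\gamma'(h)$ lies in the normal cone of $K_h$ at $\gamma(h)$ for almost all $h$. Moreover, $\gamma(h)$ is the limit as $J\to\infty$ of the point obtained by projecting $y_0$ successively onto $K_{h/J},K_{2h/J},\dots,K_h$. In words, the point rests until the shrinking boundary reaches it, and is then carried along.

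**Theorem 4** *Fix $\mu$ and $\sigma$, and let all agents start from $y_0$. Let $m\to\infty$, with $t\le k$ and*
$$\sigma\sqrt{2g/m}\,\ln t\to h>0.$$
*If $h<r$, then $\max_i\mathbb E|\theta(i,t)-\gamma(h)|^2\to0$. If $h\ge r$, then $\max_i\mathbb E\,d(\theta(i,t),K_r)\to0$.*

PROOF. Consider a horizon $T\le k$ with $\varepsilon\sqrt{2g}\ln T\to h'\in(0,r)$. This sequence is admissible. Let $S$ be the set of points of time $0$. We claim that $R_\omega\to h'$, uniformly over all lineages from time $T$.

The upper bound is $R_\omega\le\sqrt{2\varepsilon^2G(T)\ln T}\to h'$. For the lower bound we compare with a tree, an idea familiar from the planar free field [Bolthausen, Deuschel, and Giacomin 2001].

Let $s<s'\le T/2$ and $\Delta=s'-s$. For a fixed lineage, the latest $2\Delta$ generations of weights show that the variance of $\langle u,\Psi(\omega_s)-\Psi(\omega_{s'})\rangle$ is at least
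$$\varepsilon^2G(\Delta)+\varepsilon^2\Big(\sqrt{G(\Delta)}-\sqrt{G(2\Delta)-G(\Delta)}\Big)^2.$$
Fix $g'<g$. If the integer $b$ is large, this is at least $2g'\varepsilon^2\ln\Delta$ for all $\Delta\ge b$.

Let $N$ be the largest integer with $(2b)^{N+1}\le T/2$. Consider the indices $s=\sum_{\ell=1}^Na_\ell(2b)^\ell$ with digits $0\le a_\ell<b$. Two of them whose highest differing digit is the $\ell$th differ by at least $b^\ell$. So their increments dominate those of a branching random walk on the $b$-ary tree of height $N$, with Gaussian steps of variance $g'\varepsilon^2\ln b$. For unit steps, the expected maximum of such a walk is $(1+o(1))N\sqrt{2\ln b}$ [Biggins 1977]. The Sudakov–Fernique inequality gives
$$R_\omega\ge(1-o(1))\,\varepsilon\sqrt{2g'}\,\ln T\cdot\frac{\ln b}{\ln 2b}.$$
Letting $b\to\infty$ and $g'\to g$ proves the claim.

Apply Proposition 1 at depth $h'+3\eta/2$, and let $\eta\to0$ using (1). For every $y\in K_{h'}$ we obtain
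$$\mathbb E\,d(\theta(i,T),K_{h'})\to0,\qquad\mathbb E|\theta(i,T)-y|^2\le\max_j\mathbb E|\theta(j,0)-y|^2+o(1). \tag{15}$$
If $h\ge r$, apply the first statement to the last $T$ steps before $t$ and let $h'\uparrow r$.

Now let $h<r$ and fix $J$. Put $t_0=0$ and $t_a=\lfloor t^{a/J}\rfloor$ for $1\le a\le J$. Let $y_a$ be the projection of $y_{a-1}$ onto $K_{ah/J}$. By (1), consecutive sets are within $\delta=Mh/(J(r-h))$ of each other. So, for every $\theta\in H$,
$$|\theta-y_a|^2\le|\theta-y_{a-1}|^2+2\langle\theta-y_a,\,y_{a-1}-y_a\rangle\le|\theta-y_{a-1}|^2+2\delta\,d(\theta,K_{ah/J}).$$
By the first part of (15), $\mathbb E\,d(\theta(j,t_{a-1}),K_{ah/J})\le\delta+o(1)$. By the second part, applied on $[t_{a-1},t_a]$ with $h'=ah/J$,
$$\max_i\mathbb E|\theta(i,t_a)-y_a|^2\le\max_j\mathbb E|\theta(j,t_{a-1})-y_{a-1}|^2+2\delta^2+o(1).$$
Summing gives $\max_i\mathbb E|\theta(i,t)-y_J|^2\le2J\delta^2+o(1)$. Now let $J\to\infty$. □

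**Remark 2** The depth of $\gamma(h)$ is the larger of $h$ and the depth of $y_0$. So a large planar society that starts from a common language outside the core reaches the core after
$$\exp\Big((1+o(1))\,\frac{r\sqrt m}{\sigma\sqrt{2g}}\Big)$$
generations. It remains in agreement at each stage $h$ of the way.

### 8.2 On the size of the noise

The lower bound on $\sigma$ in Corollary 1(ii) cannot be removed. Let $X=\{1,2\}$ with the uniform measure, $\mathcal F=\{f\mid |f(1)|\le1,\ f(2)=0\}$, $e=\pm1$ and $\lambda_{ij}=1/k$. The core is $f=0$. Let all agents start with $f(1)=1/2$, and let an agent whose sample misses the meaning $1$ choose this same value.

As $k\to\infty$ with $m$ and $t$ fixed, the ancestors of an agent are distinct with probability tending to one. So $f_i^{(t)}(1)-1/2$ converges in law to a variable $u_t$, which satisfies $u_0=0$ and the following recursion. Let $N$ be binomial with parameters $(m,1/2)$. Let $\tilde u_{t+1}$ be the average of $N$ independent copies of $u_t+\sigma e$, or $0$ if $N=0$. Then $u_{t+1}$ is the truncation of $\tilde u_{t+1}$ to $[-3/2,1/2]$.

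Assume that $|\mathbb Eu_s|\le1/8$ for all $s\le t$, and let $a\ge1/4$. If $|\tilde u_{s+1}|>a+\sigma$, then one copy of $u_s$ has modulus above $a$, and so does the average of the copies. Conditioning on that copy and applying Hoeffding's inequality to the others, we get
$$\mathbb P(|\tilde u_{s+1}|>a+\sigma)\le Cme^{-cm}\,\mathbb P(|u_s|>a)$$
with absolute constants. By iteration, truncation occurs at time $t+1$ with probability at most $(Cme^{-cm})^{\lfloor1/(4\sigma)\rfloor}$. For small $\sigma$ and large $m$ this is below $2^{-m}/8$. Truncation moves the value by at most $\sigma\le1$, so
$$|\mathbb Eu_{t+1}|\le(1-2^{-m})/8+2^{-m}/8=1/8 .$$
Thus the limiting mean of $f_i^{(t)}(1)$ is at least $3/8$ for every $t$. Here the rule for ties decides the language, which by Corollary 1(i) cannot happen in the plane.

We have not settled whether Theorem 2 holds for transient societies with small noise, or when the core contains more than one language.

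## 9 Some examples revisited

### 9.1 Two islands

The society of Example 5 is reducible, and for $m=\infty$ each island keeps its own language. Now let $m$ be large and finite, and let the core be a single language. By Corollary 1(i), two sufficiently large islands end up speaking nearly the same language, although no example ever passes between them.

### 9.2 Shades of grey

In Example 2, $K$ is a simplex, and its core is the point equidistant from all its facets:
$$f_*(a)=\frac{1+\sqrt2\,(a-1)}{2+\sqrt2\,(b-1)},\qquad a=1,\dots,b.$$
Under the conditions of Corollary 1, the society therefore spaces its signals nearly evenly. It does so even if it begins with one signal for all shades, and although no learner tries to keep signals apart.

### 9.3 A final remark on communication

Cucker, Smale, and Zhou warn, in their §8.3, that replacing a finite set of words by its convex hull admits languages that communicate nothing. In Example 3, $K$ is a product of congruent regular simplices. Its core is the language that uses every word with probability $1/l$ for every meaning. Under the conditions of Corollary 1, the society approaches exactly this language.

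The learning rule is the same in Examples 2 and 3. In large planar societies, it is the shape of $\mathcal F$ that decides whether the resulting language is informative.
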